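\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dd}{\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\W}{\mathcal W_2}
\newcommand{\OO}{\mathcal O}
\newcommand{\tL}{\texttt L}
\newcommand{\tE}{\texttt E}
\newcommand{\PL}{\mathbb P^{\texttt L}}
\newcommand{\PE}{\mathbb P^{\texttt E}}
\newcommand{\bG}{\mathbf\Gamma}
\newcommand{\bL}{\mathbf\Lambda}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\smallskip\noindent\textit{\textbf{Step #1} (#2).}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
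\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Distinguishing Temporal from Distributional Interactions]{Distinguishing Temporal from Distributional Interactions along a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dissipative McKean--Vlasov diffusion has the same ergodic costs as the self-interacting diffusion in which its law is replaced by its occupation measure. We ask whether an observer of one trajectory can tell the two apart. We assume that the noise is non-degenerate and independent of the measure, and that the drift is Lipschitz and smooth in the measure. The two path laws are then equivalent if the measure derivative of the drift vanishes at the invariant measure, and mutually singular otherwise. Over a horizon $T$, their Hellinger integral of order $s\in(0,1)$ is asymptotic to $c(s)T^{-\psi(s)}$, where $\psi$ is given explicitly by Fredholm determinants. In the singular case, the error of the best test therefore decays as a power of $T$. We determine the power, and give an exact asymptotic equivalent when $\psi$ has an interior maximum. We also show that equilibrium feedbacks with identical costs can fall on opposite sides of the dichotomy.
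\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Kakutani's theorem \cite{Kak} says that two product measures with equivalent factors are either equivalent or mutually singular. For identically distributed observations, Chernoff \cite{Che} found the exponential rate at which the best test separates them, and the results of Bahadur and Rao \cite{BR} give the exact asymptotics of its error. The same three questions arise whenever one stochastic model is proposed as a substitute for another.

H. Kouhkouh \cite{Kou} recently proposed such a substitution in games and control. Building on \cite{DJL,W18}, he replaces the population law in a dissipative McKean--Vlasov equation by the occupation measure of the agent's own path, and proves that ergodic costs, optimal feedbacks and equilibria are unchanged. Long-run performance thus does not reveal whether an agent responds to a population or to her own past. \emph{Does her trajectory reveal it, and how long must one watch?}

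We answer this for dissipative dynamics whose noise is non-degenerate and free of interaction, and whose drift is Lipschitz and smooth in the measure; see Assumptions (A) and (B). The answer is governed by a trace-class \emph{response operator} $K$, which vanishes exactly when the measure derivative of the drift vanishes at the invariant measure. The two path laws are equivalent if $K=0$ and singular otherwise (Theorem \ref{thm:dichotomy}). Their Hellinger integral of order $s\in(0,1)$ over $[0,T]$ is asymptotic to $c(s)T^{-\psi(s)}$, with $c(s)>0$ and
\[
\psi(s)=\frac s2\Tr K+\frac1{4\pi}\int_\R\log\det\left[(1-s)I+s\Big(I-\frac K{\frac12+i\omega}\Big)^*\Big(I-\frac K{\frac12+i\omega}\Big)\right]\dd\omega
\]
(Theorem \ref{thm:hellinger}). The least total error of a test is $T^{-\mathsf C+o(1)}$, where $\mathsf C=\sup\psi$. If $K\ne0$ and the supremum is attained, this error is asymptotic to a constant times $T^{-\mathsf C}/\sqrt{\log T}$ (Theorem \ref{thm:error}). Separation can be very slow. For the scalar drift $-x+\frac12\int y\,\nu(\dd y)$, halving the error asymptotically requires a horizon $2^{16}$ times longer.

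Earlier comparisons of the two dynamics bound Wasserstein distances or coupled trajectories \cite{DJL,Kou,ABCK}, which does not decide absolute continuity. Two works are closer to our question. Bena\"im and Raimond \cite{BeR} prove that the fluctuations of a self-interacting diffusion on a compact manifold converge, in logarithmic time, to an Ornstein--Uhlenbeck process, under a hypothesis which makes that process stable. Bercu and Laulin \cite{BL} prove local asymptotic normality, at rate $\sqrt{\log n}$, for the memory parameter of the diffusive elephant random walk. They also treat the other regimes and construct tests. The logarithmic time scale used below comes from these works. Both describe typical fluctuations, whereas the optimal error is determined by polynomially rare paths. Our results cover these paths, for nonlinear interactions of infinite rank and without any stability hypothesis on the fluctuations. To our knowledge, neither the dichotomy nor the exponents were known.

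\textbf{Section \ref{sec:dyn}} states the assumptions and defines $K$. \textbf{Section \ref{sec:lq}} relates $\psi$ to a linear-quadratic problem. \textbf{Section \ref{sec:finite}} proves the finite-horizon results and \textbf{Section \ref{sec:infinite}} proves the dichotomy. \textbf{Section \ref{sec:games}} treats examples and returns to games and control. \textbf{Appendix \ref{app}} proves two auxiliary lemmas.

\section{The Two Dynamics and the Response Operator}\label{sec:dyn}

As in \cite{Kou}, we write $\mathcal L_t[X]:=\mathrm{Law}(X_t)$ and $\mathcal E_t[Y]:=\frac1t\int_0^t\delta_{Y_r}\,\dd r$. For a fixed $z\in\R^d$ and a $d$-dimensional Brownian motion $W$, consider
\begin{align}
\dd X_t&=b(X_t,\mathcal L_t[X])\,\dd t+\sigma(X_t)\,\dd W_t,\qquad X_0=z,\label{eq:X}\\
\dd Y_t&=b(Y_t,\mathcal E_t[Y])\,\dd t+\sigma(Y_t)\,\dd W_t,\qquad Y_0=z.\label{eq:Y}
\end{align}
Their laws on $C([0,\infty);\R^d)$ are $\PL$ and $\PE$, and a subscript $T$ denotes restriction to $[0,T]$. We put $\jp x:=1+|x|$, and write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\Ent$ for relative entropy.

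\smallskip
\noindent\textbf{Assumptions (A).} The map $\sigma:\R^d\to\R^{d\times d}$ is Lipschitz, and $\sigma,\sigma^{-1}$ are bounded. Each $b(\cdot,\nu)$ is locally Lipschitz. There are $L_b\ge0$ and $\mathfrak a>\mathfrak b\ge0$ such that, for $x,y\in\R^d$ and $\nu,\nu'\in\mathscr P_2(\R^d)$,
\begin{gather}
|b(x,\nu)-b(x,\nu')|\le L_b\W(\nu,\nu'),\label{eq:lip}\\
2\big(b(x,\nu)-b(y,\nu')\big)\cdot(x-y)+\|\sigma(x)-\sigma(y)\|_2^2\le-\mathfrak a|x-y|^2+\mathfrak b\W(\nu,\nu')^2.\label{eq:diss}
\end{gather}

Taking $(y,\nu')=(0,\delta_0)$ gives, for every $\mathfrak a'<\mathfrak a$,
\begin{equation}\label{eq:coercive}
2b(x,\nu)\cdot x\le-\mathfrak a'|x|^2+\mathfrak b\,\nu(|\cdot|^2)+C.
\end{equation}
Thus (A) implies the hypotheses of \cite[Section 2]{Kou}, and the following results apply. We keep the measure out of $\sigma$ because it could otherwise be read off the quadratic variation.

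\begin{theorem}[{\cite[Theorem 1.2]{DJL}, \cite[Theorem 3.1]{W18}}]\label{thm:known}
Under \textnormal{(A)}, both equations are well posed, and \eqref{eq:X} has a unique invariant measure $\mu\in\mathscr P_2(\R^d)$. For some $\varepsilon\in(0,1)$ and all $t\geq1$,
\[
\W(\mathcal L_t[X],\mu)^2\le Ce^{-(\mathfrak a-\mathfrak b)t},\qquad\E\big[\W(\mathcal E_t[Y],\mu)^2\big]\le Ct^{-\varepsilon}.
\]
\end{theorem}

Let $Z^x$ be the frozen diffusion $\dd Z_t=b(Z_t,\mu)\dd t+\sigma(Z_t)\dd W_t$ started at $x$, with semigroup $P_t$ and generator $\mathscr L$. It leaves $\mu$ invariant, so $\mu$ has full support by non-degeneracy. The next two lemmas use standard arguments and are proved in Appendix \ref{app}.

\begin{lemma}\label{lem:frozen}
Assume \textnormal{(A)} and let $j\ge0$, $p\ge2$. Then $\sup_t\E\jp{Z^x_t}^j\le C\jp x^j$, and $\mu$ has moments of all orders. If $f$ is Borel, $|f|\le\jp\cdot^j$ and $\mu(f)=0$, then $u_f:=\int_0^\infty P_tf\,\dd t$ satisfies
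\[
|u_f(x)|\le C\jp x^{j+1},\qquad|u_f(x)-u_f(y)|\le C(\jp x+\jp y)^j|x-y|,
\]
and
\begin{equation}\label{eq:rosenthal}
\Big\|\int_0^tf(Z^x_r)\,\dd r\Big\|_{L^p}\le C\jp x^{j+1}\sqrt t,\qquad t\ge0.
\end{equation}
The constants do not depend on $f$. If $f$ is also locally H\"older, then $u_f\in C^2$ and $\mathscr Lu_f=-f$.
\end{lemma}

\begin{lemma}\label{lem:Y}
Under \textnormal{(A)}, $\sup_t\E|Y_t|^p<\infty$ for every $p\geq1$. Almost surely, $|Y_t|=O(t^\delta)$ as $t\to\infty$ for every $\delta>0$.
\end{lemma}

The smoothness assumption concerns $\theta(x,\nu):=\sigma(x)^{-1}\big(b(x,\nu)-b(x,\mu)\big)$.

\smallskip
\noindent\textbf{Assumption (B).} There are a separable real Hilbert space $\mathbb G$, a locally H\"older map $g:\R^d\to\mathbb G$, linear maps $\Gamma(x):\mathbb G\to\R^d$ and $q\geq0$ with the following properties. The map $x\mapsto\Gamma(x)\xi$ is continuous for each $\xi\in\mathbb G$, $|g(x)|+\|\Gamma(x)\|\le C\jp x^q$, and $\mu(g)=0$. For all $x$ and all $\nu$ with moments of every order,
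\begin{equation}\label{eq:B}
|\theta(x,\nu)-\Gamma(x)\nu(g)|\le C\big(\jp x+\nu(|\cdot|^2)\big)^q\,|\nu(g)|^2.
\end{equation}

The measure derivative of the drift at $\mu$ is then described by
\begin{equation}\label{eq:k}
k(x,y):=\Gamma(x)g(y)=\sigma(x)^{-1}\frac{\dd}{\dd\epsilon}\Big|_{\epsilon=0^+}b\big(x,\mu+\epsilon(\delta_y-\mu)\big).
\end{equation}

\begin{remark}
Assumption \textnormal{(B)} holds whenever $b$ has two continuous linear functional derivatives $\frac{\delta b}{\delta m}(x,\nu,y)$ and $\frac{\delta^2b}{\delta m^2}(x,\nu,y,y')$ whose derivatives of order at most $n$ in each of $y,y'$, for some $n>d/2$, are bounded by $C[(\jp x+\nu(|\cdot|^2))\jp y\jp{y'}]^j$ (with $y'=0$ for the first).

Indeed, let $\mathcal S:=(1+|\cdot|^2)^{(j+d)/2}H^n(\R^d)$, $\mathbb G:=\mathcal S^*$ and $g(y):=\delta_y-\mu$. By Sobolev embedding, $g$ is locally H\"older and has polynomial growth. Let $\Gamma(x)$ be the pairing with $\sigma(x)^{-1}\frac{\delta b}{\delta m}(x,\mu,\cdot)$. It has the required continuity because Dirac masses span a dense subspace of $\mathbb G$. The second derivative lies in $\mathcal S\otimes\mathcal S$, so Taylor's formula gives \eqref{eq:B}.
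\end{remark}

Assumptions (A) and (B) are in force until the end of Section \ref{sec:infinite}. Inner products are written $(\cdot,\cdot)$ and transposes ${}^\top$. Applying Lemma \ref{lem:frozen} to the functions $(g,\xi)$, define $u:\R^d\to\mathbb G$ and $\Lambda(x):\R^d\to\mathbb G$ by
\[
(u,\xi)=u_{(g,\xi)},\qquad\Lambda(x)^\top\xi=\sigma(x)^\top\nabla u_{(g,\xi)}(x),\qquad \xi\in\mathbb G.
\]
Both have polynomial growth.

\begin{definition}[Response operator]
Let $\mathbb H:=L^2(\mu;\R^d)$. Define $\bG:\mathbb G\to\mathbb H$ and $\bL:\mathbb H\to\mathbb G$ by
\[
(\bG\xi)(x):=\Gamma(x)\xi,\qquad\bL h:=\int\Lambda(y)h(y)\,\mu(\dd y).
\]
The response operator is $K:=\bG\bL$.
\end{definition}

Informally, adding a small drift $\sigma h$ moves the invariant measure of the frozen diffusion, and this changes $b$ by $\sigma Kh$. Since $\Gamma(x)$ and $\Lambda(x)$ have rank at most $d$, the operators $\bG,\bL$ are Hilbert--Schmidt and $K$ is trace class. Its kernel is
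\[
\Gamma(x)\Lambda(y)=D_yu_{k(x,\cdot)}(y)\,\sigma(y),
\]
so $K$ does not depend on the choice of $\mathbb G,g,\Gamma$.

\begin{lemma}\label{lem:Kzero}
We have $K=0$ if and only if $k\equiv0$.
\end{lemma}

\begin{proof}
The kernel is separately continuous and $\mu$ has full support. If $K=0$, the kernel therefore vanishes everywhere. Then $u_{k(x,\cdot)}$ is constant, and $k(x,\cdot)=-\mathscr Lu_{k(x,\cdot)}=0$. The converse follows from the formula for the kernel.
\end{proof}

\section{A Linear-Quadratic Problem in Logarithmic Time}\label{sec:lq}

We first explain where the problem comes from; this heuristic is not used in the proofs. In the time $\tau=\log t$, an additional drift $t^{-1/2}\sigma h_\tau$ moves the fluctuation $\xi=\sqrt t\,\mathcal E_t(g)$ according to $\dot\xi=-\frac12\xi+\bL h$, up to noise. The law-dependent model corresponds to $h=0$ and the self-interacting one to $h=\bG\xi$. A path that confuses the observer must be plausible under both, which suggests minimizing a weighted sum of $\|h\|^2$ and $\|h-\bG\xi\|^2$. The use of Riccati equations for exponential-quadratic functionals is classical \cite{Jac}, as is the factorization \eqref{eq:factor} below \cite{Kal}. We give proofs because we need complex weights.

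\subsection{The Riccati equation}

Let $\mathbb S:=\{s\in\mathbb C:0<\re s<1\}$. We complexify all spaces and extend $(\cdot,\cdot)$ \emph{bilinearly}. Norms and adjoints ${}^*$ are the Hermitian ones. For $s\in\mathbb S$ and a bounded operator $\Pi=\Pi^\top$ on $\mathbb G$, put
\begin{gather*}
\mathsf L(\xi,h):=s(h-\bG\xi,h-\bG\xi)+(1-s)(h,h),\\
V:=s\bG-\bL^\top\Pi,\qquad\mathcal R(\Pi):=-\Pi+s\bG^\top\bG-V^\top V.
\end{gather*}
Expanding both sides shows that
\begin{equation}\label{eq:square}
\mathsf L(\xi,h)+2\big(\Pi\xi,-\tfrac12\xi+\bL h\big)=(h-V\xi,h-V\xi)+(\mathcal R(\Pi)\xi,\xi).
\end{equation}
From now on, constants are uniform for $s$ in compact subsets of $\mathbb S$.

\begin{lemma}\label{lem:riccati}
For $s\in\mathbb S$, the equation $\Pi'=\mathcal R(\Pi)$, $\Pi(0)=0$, has a global solution $\Pi_s(r)$. It satisfies $\|\Pi_s'(r)\|\le Ce^{-r/C}$, and $\re(\Pi_s(r)\xi,\xi)\ge0$ for real $\xi$. The limit $\Pi_s(\infty)$ is holomorphic in $s$.
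\end{lemma}

\begin{proof}
\step{1}{Global existence} Suppose that the solution exists on $[0,r]$, and fix $\xi_0$. For $h\in L^2(0,r;\mathbb H)$, the solution of $\dot\xi=-\frac12\xi+\bL h$ is $\xi=\xi^{\rm f}+\mathcal Th$, where $\xi^{\rm f}_\tau=e^{-\tau/2}\xi_0$. The real operator $\mathcal T$ is bounded from $L^2$ to $L^2\cap L^\infty$, uniformly in $r$. Differentiating $(\Pi(r-\tau)\xi_\tau,\xi_\tau)$ and using \eqref{eq:square}, we get
\[
\mathcal I(h):=\int_0^r\mathsf L(\xi,h)\,\dd\tau=(\Pi(r)\xi_0,\xi_0)+\int_0^r(h-V\xi,h-V\xi)\,\dd\tau,
\]
where $V$ is evaluated at $\Pi(r-\tau)$. Let $h^\circ$ be the control generated by the feedback $h=V\xi$, and let $\mathcal I_0$ be the functional $\mathcal I$ for $\xi_0=0$. Then
\begin{equation}\label{eq:critical}
\mathcal I(h^\circ)=(\Pi(r)\xi_0,\xi_0),\qquad\mathcal I(h^\circ+h)=\mathcal I(h^\circ)+\mathcal I_0(h).
\end{equation}
In particular, the derivative of $\mathcal I$ at $h^\circ$ in the direction $\overline{h^\circ}$ vanishes. With $\mathcal B:=I-\bG\mathcal T$, this reads
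\[
s\|\mathcal Bh^\circ\|_{L^2}^2+(1-s)\|h^\circ\|_{L^2}^2=s\big(\bG\xi^{\rm f},\mathcal B\overline{h^\circ}\big)_{L^2}.
\]
Taking real parts gives $\|h^\circ\|_{L^2}\le C|\xi_0|$. The closed-loop trajectory therefore satisfies
\begin{equation}\label{eq:closedloop}
|\xi_r|^2+\int_0^r|\xi_\tau|^2\dd\tau\le C|\xi_0|^2,
\end{equation}
and $|(\Pi(r)\xi_0,\xi_0)|\le C|\xi_0|^2$. By polarization $\|\Pi(r)\|\le C$, so the solution is global.

\step{2}{Positivity} Let $\xi_0$ be real and write $h^\circ=h_1+ih_2$ with $h_1,h_2$ real. Taking $h=-ih_2$ in \eqref{eq:critical} gives $(\Pi(r)\xi_0,\xi_0)=\mathcal I(h_1)+\mathcal I_0(h_2)$. Both terms have nonnegative real part.

\step{3}{Convergence} Along the closed-loop trajectory, let $y(\tau):=|\xi_r|^2+\int_\tau^r|\xi|^2$. Applying \eqref{eq:closedloop} with horizon $r-\tau$ gives $y\le C|\xi_\tau|^2=-Cy'$. Hence $|\xi_r|^2=y(r)\le Ce^{-r/C}|\xi_0|^2$.

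Differentiating the Riccati equation gives $\Pi''=A^\top\Pi'+\Pi'A$, with $A=-\frac12I+\bL V$. It follows that $(\Pi'(r-\tau)\xi_\tau,\xi_\tau)$ is constant in $\tau$. Thus $(\Pi'(r)\xi_0,\xi_0)=(\Pi'(0)\xi_r,\xi_r)$, and polarization gives the bound on $\Pi'$. Finally, $\Pi_s(\infty)$ is a locally uniform limit of holomorphic functions of $s$.
\end{proof}

\subsection{The exponent}

For $\omega\in\R$, put $w:=\frac12+i\omega$ and $B_\omega:=(I-K/w)^*(I-K/w)-I$. This operator is self-adjoint and trace class, and $B_\omega\ge-I$.

\begin{definition}[Separation exponents]
For $s\in(0,1)$, set
\begin{equation}\label{eq:psi}
\psi(s):=\frac s2\Tr K+\frac1{4\pi}\int_\R\log\det(I+sB_\omega)\,\dd\omega,\qquad\mathsf C:=\sup_{0<s<1}\psi(s).
\end{equation}
\end{definition}

Let $\varpi:=\frac1{4\pi}\int_\R\sum_j\delta_{a_j(\omega)}\,\dd\omega$, where $a_j(\omega)$ are the nonzero eigenvalues of $B_\omega$. This measure is carried by a bounded subset of $[-1,\infty)\setminus\{0\}$. Since $\|B_\omega\|_2\le C/|w|$, we have $\int a^2\dd\varpi<\infty$. Moreover, $\Tr B_\omega=(\|K\|_2^2-\Tr K)/|w|^2$ and $\int_\R|w|^{-2}\dd\omega=2\pi$. The integral in \eqref{eq:psi} therefore converges, and
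\begin{equation}\label{eq:levy}
\psi(s)=\frac s2\|K\|_2^2+\int\big[\log(1+sa)-sa\big]\,\varpi(\dd a).
\end{equation}
This formula extends $\psi$ holomorphically to $\mathbb S$. It also shows that $\psi$ is concave on $(0,1)$, with $\psi(0^+)=0$ and $\psi'(0^+)=\frac12\|K\|_2^2$.

\begin{proposition}\label{prop:psi}
For $s\in\mathbb S$, we have $\psi(s)=\frac12\Tr(\bL^\top\Pi_s(\infty)\bL)$. If $K\ne0$, then $\psi>0$ on $(0,1)$. If $\lambda_j$ are the eigenvalues of $K$, counted with algebraic multiplicity, then
\begin{equation}\label{eq:psi1}
\psi(1^-)=\sum_j\big(\re\lambda_j-\tfrac12\big)^+.
\end{equation}
\end{proposition}

\begin{proof}
\step{1}{A Jensen formula} The identity $\int_\R\log\frac{\omega^2+a^2}{\omega^2+1/4}\dd\omega=2\pi(|a|-\frac12)$ gives, for $\lambda\in\mathbb C$,
\[
\frac1{2\pi}\int_\R\big[\log|1-\lambda/w|+\re(\lambda/w)\big]\dd\omega=\big(\re\lambda-\tfrac12\big)^+.
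\]
When $|\lambda|\le\frac14$, the integrand is at most $|\lambda/w|^2$ in absolute value. We may therefore sum over the eigenvalues $\lambda_j(J)$ of a real trace-class operator $J$. Lidskii's theorem and the product formula for determinants \cite[Chapter 3]{Sim} yield
\begin{equation}\label{eq:jensen}
\frac12\Tr J+\frac1{2\pi}\int_\R\log|\det(I-J/w)|\,\dd\omega=\sum_j\big(\re\lambda_j(J)-\tfrac12\big)^+.
\end{equation}
By monotone convergence in \eqref{eq:levy}, $\psi(1^-)$ equals the left side for $J=K$. This proves \eqref{eq:psi1}.

\step{2}{Factorization} Let $s\in(0,1)$. Then $\Pi:=\Pi_s(\infty)$ is real and nonnegative, and $\mathcal R(\Pi)=0$. Put $J:=V\bL=sK-\bL^\top\Pi\bL$. For any $w$ with $\re w\ge\frac12$ and any complex $h$, let $\xi:=\bL h/w$. Adding the identities \eqref{eq:square} for the real and imaginary parts of $(\xi,h)$, we obtain
\begin{equation}\label{eq:factor}
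s\|(I-K/w)h\|^2+(1-s)\|h\|^2+(2\re w-1)(\Pi\xi,\bar\xi)=\|(I-J/w)h\|^2.
\end{equation}
Hence $J$ has no eigenvalue with real part at least $\frac12$. For $\re w=\frac12$, the same identity gives $\det(I+sB_\omega)=|\det(I-J/w)|^2$. By \eqref{eq:jensen},
\[
\psi(s)=\tfrac s2\Tr K-\tfrac12\Tr J=\tfrac12\Tr(\bL^\top\Pi\bL)\ge0.
\]
The trace formula extends to $\mathbb S$ by analytic continuation.

If $\psi(s)=0$, then $\bL^\top\Pi\bL=0$ and $J=sK$. For $w=\frac12$, the two sides of \eqref{eq:factor} then differ by $4s(1-s)\|Kh\|^2$, so $K=0$.
\end{proof}

Set $\Psi_s(r):=\frac12\int_0^r\Tr(\bL^\top\Pi_s(\tau)\bL)\,\dd\tau$. By Lemma \ref{lem:riccati} and Proposition \ref{prop:psi},
\begin{equation}\label{eq:Psi}
\Psi_s(r)-r\psi(s)\quad\text{is bounded, and converges as }r\to\infty.
\end{equation}

\section{Finite-Horizon Testing}\label{sec:finite}

Spectral formulas resembling \eqref{eq:psi} are known for stationary Gaussian processes \cite{KP}, and sharp large deviations are known for the Ornstein--Uhlenbeck process \cite{BRo}. Large deviations at logarithmic speed appear in the almost sure central limit theorem \cite{Heck,MS}. In our problem the Gaussian model is only an approximation, and its error must be controlled on the rare paths that determine the answer.

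\begin{definition}[Testing error and Hellinger integrals]
Let $(x_t)$ be the canonical process and $(\mathfrak F_t)$ its filtration. Let $\Q$ be the law of $Z^z$, and $D^\star_T:=\dd\mathbb P^\star_T/\dd\Q_T$ for $\star\in\{\tL,\tE\}$. For $s\in\mathbb S$, set
\[
\mathsf e_T:=\inf_{A\in\mathfrak F_T}\big[\PL(A)+\PE(A^c)\big]=\E_\Q\big[D_T^\tE\wedge D_T^\tL\big],\qquad H_T(s):=\E_\Q\big[(D_T^\tE)^s(D_T^\tL)^{1-s}\big].
\]
\end{definition}

\subsection{Likelihoods and averaging}

Under $\Q$, the process $\beta_t:=\int_0^t\sigma(x_r)^{-1}(\dd x_r-b(x_r,\mu)\dd r)$ is a Brownian motion. Put
\[
\theta^\tL_t:=\theta(x_t,\mathcal L_t[X]),\qquad\theta^\tE_t:=\theta(x_t,\mathcal E_t[x]).
\]
By \eqref{eq:lip}, both are bounded until the path leaves a given ball. We apply Girsanov's theorem and uniqueness for the frozen equation up to these exit times, which tend to infinity on every path. This shows that the densities exist and that
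\[
D^\star_t=\exp\Big(\int_0^t(\theta^\star_r,\dd\beta_r)-\frac12\int_0^t|\theta^\star_r|^2\dd r\Big).
\]
In particular, $\PL_T$ and $\PE_T$ are equivalent. We write $\ell_T:=\log(D^\tE_T/D^\tL_T)$. By Theorem \ref{thm:known}, $|\theta^\tL_t|\le Ce^{-t/C}$, so $D^\tL$ is bounded in every $L^p(\Q)$, $p<\infty$.

In this section $\E=\E_\Q$. The symbol $\OO(a)$ denotes a random variable whose $L^p(\Q)$ norm is at most $C_pa$ for every $p<\infty$. It\^o's formula, applied to each coordinate of $u$, gives
\begin{equation}\label{eq:N}
N_t:=u(x_t)+\int_0^tg(x_r)\,\dd r=u(z)+\int_0^t\Lambda(x_r)\,\dd\beta_r.
\end{equation}
Let $\zeta_t:=N_t/t$. The Burkholder--Davis--Gundy inequality gives $N_r-N_t=\OO(\sqrt{r-t})$. Also $\mathcal E_t[x](g)=\zeta_t+\OO(1/t)$. Using \eqref{eq:B}, we obtain for $1\le t\le r\le t+\sqrt t$
\begin{equation}\label{eq:orders}
\zeta_t=\OO(t^{-1/2}),\qquad\zeta_r-\zeta_t=\OO(t^{-3/4}),\qquad\theta^\tE_t=\Gamma(x_t)\zeta_t+\OO(t^{-1}).
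\end{equation}

We call $[t,t']$ a \emph{block} if $1\le t\le t'\le t+\sqrt t$. Any interval $[t_0,T]$ with $t_0\geq1$ is cut into blocks by the grid $t_{n+1}=t_n+\sqrt{t_n}$. Comparison with an integral gives
\begin{equation}\label{eq:grid}
\sum_nt_n^{-\gamma}\le C_\gamma t_0^{1/2-\gamma},\qquad\gamma>\tfrac12.
\end{equation}

\begin{lemma}[Averaging on a block]\label{lem:average}
Let $[t,t']$ be a block. For $r\in[t,t']$, let $f_r(x):=(A_r(x)\zeta_r,\zeta_r)+a_r(x)/r$, where the operators $A_r(x)$ and the scalars $a_r(x)$ are deterministic and measurable. Assume that
\[
\|A_r(x)\|+|a_r(x)|\le C\jp x^j,\qquad\|A_r(x)-A_t(x)\|+|a_r(x)-a_t(x)|\le Ct^{-1/2}\jp x^j.
\]
Then $\int_t^{t'}\big(f_r(x_r)-\mu(f_r)\big)\dd r=\OO(t^{-3/4})$.
\end{lemma}

\begin{proof}
By \eqref{eq:orders}, $\sup_x\jp x^{-j}|f_r(x)-f_t(x)|=\OO(t^{-5/4})$. Replacing $f_r$ by $f_t$ thus changes the integral by $\OO(t^{-3/4})$. The function $f_t$ is $\mathfrak F_t$-measurable and is bounded by $C(|\zeta_t|^2+1/t)\jp\cdot^j$. By the Markov property and \eqref{eq:rosenthal}, the conditional $L^p$ norm of the new integral is at most $C(|\zeta_t|^2+1/t)\jp{x_t}^{j+1}t^{1/4}=\OO(t^{-3/4})$.
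\end{proof}

\subsection{Asymptotics of the Hellinger integrals}

We now correct the Hellinger integrand so that its expectation is almost constant in time. For $s\in\mathbb S$ and $1\le t\le T$, write $\Pi^t:=\Pi_s(\log(T/t))$ and define $U_t:=e^{S_t}$, where
\[
S_t:=s\log D^\tE_t+(1-s)\log D^\tL_t-\frac1{2t}(\Pi^tN_t,N_t)-\Psi_s\big(\log(T/t)\big).
\]
Then $\E U_T=H_T(s)$. Put $s_1:=\re s$ and $m_t:=(T/t)^{-\re\psi(s)}$. Since $N_t$ is real, Lemma \ref{lem:riccati} and \eqref{eq:Psi} give
\begin{equation}\label{eq:Ubound}
|U_t|\le Cm_t(D^\tE_t)^{s_1}(D^\tL_t)^{1-s_1}.
\end{equation}

\begin{lemma}[Relative error on a block]\label{lem:block}
For every block $[t,t']\subset[1,T]$, with $C$ independent of $T$,
\[
|\E U_{t'}-\E U_t|\le Ct^{-5/8}\,\E|U_t|.
\]
\end{lemma}

\begin{proof}
\step{1}{It\^o's formula} Recall that $\frac{\dd}{\dd r}\Pi^r=-\mathcal R(\Pi^r)/r$, and set
\[
v_r:=s\theta^\tE_r+(1-s)\theta^\tL_r-\Lambda(x_r)^\top\Pi^r\zeta_r.
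\]
Then $\dd S_r=(v_r,\dd\beta_r)-\frac12(v_r,v_r)\dd r+\rho_r\dd r$, where
\begin{align*}
2\rho_r={}&(v_r,v_r)-s|\theta^\tE_r|^2-(1-s)|\theta^\tL_r|^2-\tfrac1r\Tr\big(\Lambda(x_r)^\top\Pi^r\Lambda(x_r)\big)\\
&+\big((\Pi^r+\mathcal R(\Pi^r))\zeta_r,\zeta_r\big)+\tfrac1r\Tr(\bL^\top\Pi^r\bL).
\end{align*}
With $V_r(x):=s\Gamma(x)-\Lambda(x)^\top\Pi^r$, define
\[
f_r(x):=(V_r(x)\zeta_r,V_r(x)\zeta_r)-s|\Gamma(x)\zeta_r|^2-\tfrac1r\Tr\big(\Lambda(x)^\top\Pi^r\Lambda(x)\big).
\]
By \eqref{eq:orders}, the first line of $2\rho_r$ is $f_r(x_r)+\OO(r^{-3/2})$. The second line equals $-\mu(f_r)$, because $\Pi+\mathcal R(\Pi)=s\bG^\top\bG-V^\top V$ and $\bL\bL^\top=\int\Lambda\Lambda^\top\dd\mu$. As $\|\Pi^r-\Pi^t\|\le Ct^{-1/2}$, Lemma \ref{lem:average} applies. Together with \eqref{eq:orders}, it gives
\[
\int_t^{t'}\rho_r\,\dd r=\OO(t^{-3/4}),\qquad\int_t^{t'}|v_r|^2\dd r=\OO(t^{-1/2}).
\]

\step{2}{Removing a rare event} Let $G$ be the event on which $|\int_t^{t'}\rho_r\dd r|\le t^{-5/8}$ and $\int_t^{t'}|v_r|^2\dd r<1$. By Markov's inequality, $\Q(G^c)\le C_pt^{-p}$ for every $p$.

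Let $M$ be the value at $t'$ of the stochastic exponential of $\int_t^\cdot(v_r,\dd\beta_r)$, stopped when $\int_t^\cdot|v_r|^2\dd r$ reaches $1$. Then $\E[M\mid\mathfrak F_t]=1$ and $\E[|M|^p\mid\mathfrak F_t]\le C_p$. On $G$ we have $U_{t'}=U_tM\exp(\int_t^{t'}\rho_r\dd r)$. Hence
\[
|\E U_{t'}-\E U_t|=|\E[U_{t'}-U_tM]|\le Ct^{-5/8}\E|U_t|+\E\big[(|U_{t'}|+|U_tM|)\mathbf 1_{G^c}\big].
\]
Since $\E D^\tE_r=1$, H\"older's inequality gives, for any random variable $F\geq0$,
\[
\E\big[(D_r^\tE)^{s_1}(D_r^\tL)^{1-s_1}F\big]\le\E\big[D^\tL_rF^{1/(1-s_1)}\big]^{1-s_1}.
\]
By \eqref{eq:Ubound} and the moment bounds on $D^\tL$ and $M$, the contribution of $G^c$ is therefore at most $C_pm_tt^{-p}$ for every $p$.

\step{3}{A polynomial lower bound} By \eqref{eq:orders}, and by \eqref{eq:lip} on $[0,1]$, we have $\E\int_0^t|\theta_r^\star|^2\dd r\le C(1+\log t)$ and $\E|N_t|^2\le Ct$. Jensen's inequality yields
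\[
\E|U_t|\ge e^{\E\re S_t}\ge m_t\,t^{-C}/C.
\]
For $p$ large enough, the contribution of $G^c$ is thus at most $Ct^{-5/8}\E|U_t|$.
\end{proof}

\begin{theorem}[Hellinger integrals]\label{thm:hellinger}
Assume \textnormal{(A)} and \textnormal{(B)}. For every $s\in(0,1)$, the limit
\[
c(s):=\lim_{T\to\infty}T^{\psi(s)}H_T(s)
\]
exists in $(0,\infty)$. The convergence extends, locally uniformly, to a complex neighborhood of $(0,1)$. Uniformly on compact subsets of $\mathbb S$ and for $T\ge1$,
\begin{equation}\label{eq:complex}
|H_T(s)|\le CT^{-\gamma(s)},\qquad\gamma(s):=\min\big\{\re\psi(s),\,\psi(\re s)+\tfrac1{16}\big\}.
\end{equation}
\end{theorem}

\begin{proof}
\step{1}{Real orders} For real $s$ we have $U_t>0$. We sum Lemma \ref{lem:block} along the grid started at $t$. By \eqref{eq:grid}, for all large $t$ and all $T\ge t$,
\[
|\log H_T(s)-\log\E U_t|\le Ct^{-1/8}.
\]
For fixed $t$, the quantity $T^{\psi(s)}\E U_t$ has a finite positive limit as $T\to\infty$, by \eqref{eq:Psi} and dominated convergence. The upper and lower limits of $\log(T^{\psi(s)}H_T(s))$ are therefore finite and differ by at most $2Ct^{-1/8}$. Letting $t\to\infty$ proves the first assertion. The grid started at $1$ also gives
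\[
H_T(s)\le\E U_1\prod_n(1+Ct_n^{-5/8})\le CT^{-\psi(s)},
\]
uniformly on compact subsets of $(0,1)$.

\step{2}{Complex orders} By \eqref{eq:Ubound} and Step 1,
\[
\E|U_t|\le C(T/t)^{-\gamma(s)}t^{-\psi(s_1)}\le CT^{-\gamma(s)}t^{1/16}.
\]
Summing Lemma \ref{lem:block} from $1$ to $T$ gives \eqref{eq:complex}, since $\sum_nt_n^{-9/16}<\infty$. Near the real axis, $\gamma(s)=\re\psi(s)$. The holomorphic functions $T^{\psi}H_T$ are thus locally bounded there, and they converge by Vitali's theorem.
\end{proof}

\subsection{The optimal test}

We pass from $H_T$ to $\mathsf e_T$ by the tilting method of \cite{Che,BR}.

\begin{theorem}[Optimal error]\label{thm:error}
Assume \textnormal{(A)} and \textnormal{(B)}. Then $\mathsf e_T=T^{-\mathsf C+o(1)}$ as $T\to\infty$, and $\mathsf C>0$ if and only if $k\not\equiv0$. If $k\not\equiv0$ and $\psi$ attains its supremum at some $s_*\in(0,1)$, then $\psi''(s_*)<0$ and
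\begin{equation}\label{eq:exact}
\mathsf e_T\sim\frac{c(s_*)}{s_*(1-s_*)\sqrt{2\pi|\psi''(s_*)|}}\;\frac{T^{-\mathsf C}}{\sqrt{\log T}}.
\end{equation}
Such an $s_*$ exists whenever no eigenvalue of $K$ has real part greater than $\frac12$.
\end{theorem}

\begin{proof}
The criterion for $\mathsf C>0$ follows from Lemma \ref{lem:Kzero} and Proposition \ref{prop:psi}. Under the condition on the eigenvalues, $\psi(0^+)=\psi(1^-)=0$, which gives the last assertion.

For $s\in(0,1)$, let $\E_{s,T}$ be the expectation under the probability with $\Q$-density $(D^\tE_T)^s(D^\tL_T)^{1-s}/H_T(s)$. Put $F_s(y):=e^{(1-s)y}\wedge e^{-sy}$. Then
\begin{equation}\label{eq:tilt}
\mathsf e_T=H_T(s)\,\E_{s,T}F_s(\ell_T),\qquad\varphi_T(\eta):=\E_{s,T}e^{i\eta\ell_T}=\frac{H_T(s+i\eta)}{H_T(s)}.
\end{equation}

\step{1}{The exponent} Since $F_s\le1$, we have $\mathsf e_T\le T^{-\mathsf C+o(1)}$. By Theorem \ref{thm:hellinger}, $\varphi_T(\eta/\log T)\to e^{-i\eta\psi'(s)}$. Thus $\ell_T/\log T\to-\psi'(s)$ in probability under the tilted laws. If $\psi'(s)\ge0$, it follows that
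\[
\mathsf e_T\ge T^{-\psi(s)-(1-s)\psi'(s)-o(1)}.
\]
If $\psi'$ has a zero, we take $s$ to be that zero. Otherwise $0<\psi'\le\frac12\|K\|_2^2$ on $(0,1)$, and we let $s\uparrow1$. In both cases $\mathsf e_T\ge T^{-\mathsf C-o(1)}$.

\step{2}{A local limit theorem} Now let $K\ne0$ and $s=s_*$. We have $\varpi\ne0$, since otherwise $\psi$ would be linear with positive slope. By \eqref{eq:levy}, $\varsigma:=-\psi''(s)>0$ and
\[
\re\psi(s+i\eta)-\psi(s)=\frac12\int\log\Big(1+\frac{\eta^2a^2}{(1+sa)^2}\Big)\varpi(\dd a).
\]
On each bounded set of $\eta$, \eqref{eq:complex} therefore gives $|\varphi_T(\eta)|\le CT^{-\eta^2/C}$. Since $\psi'(s)=0$, we also have $\varphi_T(\eta/\sqrt{\log T})\to e^{-\varsigma\eta^2/2}$.

Let $\pi_T$ be $\sqrt{\log T}$ times the tilted law of $\ell_T$. Let $F$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give
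\begin{equation}\label{eq:llt}
\sup_{T\ge2}\,\sup_{y\in\R}|\pi_T(F(\cdot-y))|<\infty,\qquad\pi_T(F)\longrightarrow\frac1{\sqrt{2\pi\varsigma}}\int_\R F.
\end{equation}

\step{3}{Conclusion} Choose a Schwartz probability density $\chi$ which is positive on $[0,1]$ and has compactly supported Fourier transform. Taking $F=\chi$ shows that $\pi_T([n,n+1])$ is bounded uniformly in $n$ and $T$. Put $\chi_\delta:=\delta^{-1}\chi(\cdot/\delta)$. Since $F_s$ and its derivative decay exponentially,
\[
\sum_{n\in\mathbb Z}\ \sup_{[n,n+1]}|F_s-F_s*\chi_\delta|\longrightarrow0\qquad\text{as }\delta\to0.
\]
The limit in \eqref{eq:llt} thus passes from $F_s*\chi_\delta$ to $F_s$. As $\int F_s=1/(s(1-s))$, \eqref{eq:tilt} and Theorem \ref{thm:hellinger} give \eqref{eq:exact}.
\end{proof}

The slope of $\psi$ at the origin also has a direct meaning.

\begin{proposition}\label{prop:entropy}
Under \textnormal{(A)} and \textnormal{(B)}, $\Ent(\PL_T\,|\,\PE_T)=\frac12\|K\|_2^2\log T+O(1)$ as $T\to\infty$.
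\end{proposition}

\begin{proof}
All $\OO$ bounds remain valid under $\PL$, because $D^\tL$ is bounded in $L^2(\Q)$. By \eqref{eq:orders}, Lemma \ref{lem:average} and \eqref{eq:grid}, the entropy equals
\[
\frac12\E_{\PL}\int_0^T|\theta^\tE_t-\theta^\tL_t|^2\dd t=\frac12\int_1^T\E_{\PL}\|\bG N_t\|^2\,\frac{\dd t}{t^2}+O(1).
\]
Under $\PL$, the process $W=\beta-\int_0^\cdot\theta^\tL_r\dd r$ is a Brownian motion, and $N_t=\int_0^t\Lambda(x_r)\dd W_r+\OO(1)$. It\^o's isometry and \eqref{eq:rosenthal} give
\[
\E_{\PL}\|\bG N_t\|^2=t\int\|\bG\Lambda(y)\|_2^2\,\mu(\dd y)+O(\sqrt t)=t\|K\|_2^2+O(\sqrt t).\qedhere
\]
\end{proof}

\section{The Infinite-Horizon Dichotomy}\label{sec:infinite}

When $K=0$, the estimates above show that the laws are not singular. Equivalence requires more, since $\PE$ could charge paths which are negligible for $\Q$. We exclude this by improving the rate in Theorem \ref{thm:known} along almost every path.

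\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Assume \textnormal{(A)} and \textnormal{(B)}, and let $k$ be given by \eqref{eq:k}. If $k\equiv0$, then $\PL$ and $\PE$ are equivalent. Otherwise they are mutually singular.
\end{theorem}

\begin{proof}
If $k\not\equiv0$, then $\mathsf e_T\to0$ by Theorem \ref{thm:error}, so the laws are singular.

Let $k\equiv0$. It suffices to show that $\int_0^\infty|\theta^\tE_t|^2\dd t<\infty$ almost surely under both laws. Indeed, $\ell_T$ then converges to a finite limit under both. The singular part of $\PE$ with respect to $\PL$ is carried by $\{\limsup\ell_T=+\infty\}$, and that of $\PL$ with respect to $\PE$ by $\{\liminf\ell_T=-\infty\}$, so both vanish.

Since $\Gamma(x)\nu(g)=0$ for all $x$ and $\nu$, \eqref{eq:B} becomes
\begin{equation}\label{eq:quadratic}
|\theta^\tE_t|\le C\big(\jp{x_t}+\mathcal E_t[x](|\cdot|^2)\big)^q\,|\mathcal E_t[x](g)|^2.
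\end{equation}
The right side is $\OO(1/t)$, which proves the claim under $\PL$.

Under $\PE$, Theorem \ref{thm:known} and \eqref{eq:lip} show that $\int_1^\infty t^{\varepsilon/4-1}|\theta^\tE_t|\dd t$ has finite expectation. Hence, for $\gamma=\varepsilon/4$,
\begin{equation}\label{eq:bootstrap}
\int_0^t|\theta^\tE_r|\,\dd r=O(t^{1-\gamma})\qquad\text{almost surely.}
\end{equation}
Suppose that \eqref{eq:bootstrap} holds for some $\gamma\in(0,\frac12]$. Identity \eqref{eq:N} reads
\[
t\,\mathcal E_t[Y](g)=u(z)-u(Y_t)+\int_0^t\Lambda(Y_r)\,\dd W_r+\int_0^t\Lambda(Y_r)\theta^\tE_r\,\dd r.
\]
By Lemma \ref{lem:Y}, Doob's inequality on $[0,2^n]$ and Borel--Cantelli, the stochastic integral is almost surely $O(t^{1/2+\delta})$ for every $\delta>0$. Using Lemma \ref{lem:Y} for the other terms, we get $\mathcal E_t[Y](g)=O(t^{\delta-\gamma})$ for every $\delta>0$. Then \eqref{eq:quadratic} gives $\theta^\tE_t=O(t^{-3\gamma/2})$, so \eqref{eq:bootstrap} holds with $\min\{3\gamma/2,1/2\}$ in place of $\gamma$. After finitely many iterations we reach $\gamma=\frac12$. Thus $\theta^\tE_t=O(t^{-3/4})$, which is square integrable at infinity.
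\end{proof}

\section{Examples and Consequences for Games and Control}\label{sec:games}

\subsection{Scalar interactions}

Suppose that $\mathbb G=\R$ and $K\ne0$. Then $2\psi(s)=\Pi_s(\infty)\|\bL\|^2$. Multiplying $\mathcal R(\Pi_s(\infty))=0$ by $\|\bL\|^2$ shows that $2\psi(s)$ is the positive root of $y^2+(1-2s\Tr K)y=s(1-s)\|K\|_2^2$. Hence
\[
2\psi(s)=\sqrt{\big(\tfrac12-s\Tr K\big)^2+s(1-s)\|K\|_2^2}-\big(\tfrac12-s\Tr K\big).
\]

For instance, let $d=1$, $\sigma=1$ and $b(x,\nu)=-x+\lambda\int y\,\nu(\dd y)$, with $0<|\lambda|<1$. Assumptions (A) hold with $\mathfrak a=2-|\lambda|$ and $\mathfrak b=|\lambda|$. In (B) we take $g(y)=y$ and $\Gamma=\lambda$. Then $u(y)=y$, $\Lambda=1$, $\Tr K=\lambda$ and $\|K\|_2=|\lambda|$. For $\lambda<\frac23$, the maximum of $\psi$ is at $s_*=\frac{2-\lambda}{4(1-\lambda)}$. For $\lambda\geq\frac23$, $\psi$ is increasing. Therefore
\[
\mathsf C=\begin{cases}\dfrac{\lambda^2}{8(1-\lambda)},&-1<\lambda\le\frac23,\\[2mm]\lambda-\frac12,&\frac23\le\lambda<1.\end{cases}
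\]
The exponent changes form at $\lambda=\frac23$, although the spectral threshold in \eqref{eq:psi1} is $\lambda=\frac12$. At $\lambda=\frac12$ we find $\mathsf C=\frac1{16}$, which gives the factor $2^{16}$ in the introduction.

\subsection{Equilibrium feedbacks}

Consider the ergodic problems of \cite{Kou} with drift $b_0(x,\nu)+a$, diffusion $\sigma(x)$, running cost $f(x,\nu,a)$ and a compact control set $\mathbb A\subset\R^d$. Assume that $b_0$ and $f$ are globally Lipschitz, with respect to $\W$ in the measure. For a feedback $\alpha$, put $b^\alpha:=b_0+\alpha$.

If $\alpha$ is Lipschitz and $(b^\alpha,\sigma)$ satisfies (A), then $\alpha$ is admissible in the sense of \cite[Definition 3.1]{Kou}. By \cite[Lemmas 4.3 and 5.4]{Kou}, its ergodic cost in both formulations is
\begin{equation}\label{eq:cost}
\int f\big(x,\eta,\alpha(x,\mu^\alpha)\big)\,\mu^\alpha(\dd x).
\end{equation}
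Here $\mu^\alpha$ is the invariant measure. The measure $\eta$ is prescribed in the fixed-point games and equals $\mu^\alpha$ in the control problems. The cost depends on the feedback only through its values at $\mu^\alpha$, whereas $K$ depends on its derivative there. This leads to the following result.

\begin{proposition}\label{prop:games}
In this setting, let $\alpha$ be a Lipschitz feedback such that $(b^\alpha,\sigma)$ satisfies \textnormal{(A)}, and whose values stay at a positive distance from $\R^d\setminus\mathbb A$. Arbitrarily close to $\alpha$ in the uniform norm, there are admissible feedbacks $\alpha_1,\alpha_2$ with the same invariant measure and ergodic costs as $\alpha$, such that $\PL$ and $\PE$ are equivalent for $\alpha_1$ and singular for $\alpha_2$. In particular, if $\alpha$ is an equilibrium feedback of the ergodic games or is optimal for the ergodic control problems, then so are $\alpha_1$ and $\alpha_2$.
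\end{proposition}

\begin{proof}
Write $b=b^\alpha$, $\mu=\mu^\alpha$ and $r_\nu:=\W(\nu,\mu)$. For small $\epsilon>0$, let $\chi(r):=\min\{1,(\epsilon\log(\epsilon/r))^+\}$. This function equals $1$ near $0$ and vanishes for $r\ge\epsilon$. For $r'\le r$, it satisfies $r'|\chi(r)-\chi(r')|\le\epsilon(r-r')$. Set
\[
\alpha_1(x,\nu):=\alpha(x,\nu)-\chi(r_\nu)\big(b(x,\nu)-b(x,\mu)\big).
\]
Then $|\alpha_1-\alpha|\le L_b\epsilon$. If $r_{\nu'}\le r_\nu$, the difference $b^{\alpha_1}(x,\nu)-b^{\alpha_1}(y,\nu')$ equals
\[
(1-\chi(r_\nu))\big[b(x,\nu)-b(y,\nu')\big]+\chi(r_\nu)\big[b(x,\mu)-b(y,\mu)\big]
\]
plus the term $(\chi(r_{\nu'})-\chi(r_\nu))[b(y,\nu')-b(y,\mu)]$, whose norm is at most $L_b\epsilon\W(\nu,\nu')$. For small $\epsilon$, the feedback $\alpha_1$ is therefore Lipschitz and $\mathbb A$-valued, and (A) holds with constants $\mathfrak a-L_b\epsilon$ and $\mathfrak b+L_b\epsilon$.

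Let $(\phi_n)$ be a convergence-determining sequence of $1$-Lipschitz functions bounded by $1$. Take $\mathbb G=\ell^2$, and let $g$ have coordinates $y_1$, $|y|^2$ and $2^{-n}\phi_n(y)$, each centered under $\mu$. Then $\nu(g)\to0$ implies $r_\nu\to0$. Hence $|\nu(g)|$ is bounded below wherever $b^{\alpha_1}(\cdot,\nu)\ne b^{\alpha_1}(\cdot,\mu)$. By \eqref{eq:lip}, (B) holds with $\Gamma=0$.

Next, set $\alpha_2(x,\nu):=\alpha_1(x,\nu)+\epsilon\tanh\big(\int y_1\,(\nu-\mu)(\dd y)\big)e_1$, where $e_1$ is the first basis vector. For small $\epsilon$, this feedback is also Lipschitz and $\mathbb A$-valued, and (A) still holds. Assumption (B) holds with the same $g$ and with $k\not\equiv0$.

Both feedbacks agree with $\alpha$ at $\nu=\mu$. They therefore have invariant measure $\mu$ and the same costs \eqref{eq:cost}. Theorem \ref{thm:dichotomy} completes the proof.
\end{proof}

\begin{center}\textsc{Conclusion}\end{center}

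Under our assumptions, one infinite trajectory determines whether an agent responds to a population or to her own past, unless the interaction vanishes to first order at the invariant measure. The evidence accumulates on the scale $\log T$, at a rate computed from the response operator. We have not evaluated the constant $c(s)$, nor the correction to $T^{-\mathsf C}$ when $\psi$ has no interior maximum. Degenerate noise and interactions that are only Lipschitz, both allowed in \cite{Kou}, are not covered.

\appendix

\section{Auxiliary Proofs}\label{app}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:frozen}}]
By \eqref{eq:coercive} and the boundedness of $\sigma$, we have $\mathscr L|x|^{2n}\le-c_n|x|^{2n}+C_n$ with $c_n>0$. This gives the moment bounds for $Z^x$. They pass to $\mu$, since $P_t(x,\cdot)\to\mu$ by synchronous coupling.

We use Wang's log-Harnack inequality \cite[Theorem 1.1(1) and (1.3)]{W11}. For a diffusion satisfying \eqref{eq:diss} with $\nu=\nu'=\mu$ and $\sigma^\top\sigma\ge\lambda^2I$, it states that
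\[
\Ent\big(P_t(x,\cdot)\,|\,P_t(y,\cdot)\big)\le\frac{\mathfrak a|x-y|^2}{2\lambda^2(e^{\mathfrak at}-1)}.
\]
For probability measures $P,P'$, one has $\int(\sqrt{\dd P}-\sqrt{\dd P'})^2\le\Ent(P|P')$. By Cauchy--Schwarz, $|P(f)-P'(f)|^2\le2(P(f^2)+P'(f^2))\Ent(P|P')$. Hence
\[
|P_tf(x)-P_tf(y)|\le C(e^{\mathfrak at}-1)^{-1/2}(\jp x+\jp y)^j|x-y|.
\]
The time factor is integrable on $(0,\infty)$. Integrating in $y$ against $\mu$ and then in $t$ gives the bound on $|u_f|$. Integrating only in $t$ gives the Lipschitz bound.

The process $u_f(Z^x_t)+\int_0^tf(Z^x_r)\dd r$ is a martingale. Its increments over intervals of length at most $1$ have $L^p$ norm at most $C\jp x^{j+1}$. Burkholder's inequality gives \eqref{eq:rosenthal} for $t\ge1$, and Minkowski's inequality gives it for $t\le1$.

Finally, let $f$ be locally H\"older and let $B$ be a ball. The problem $\mathscr L\tilde u=-f$ in $B$, $\tilde u=u_f$ on $\partial B$, has a solution in $C^2(B)\cap C(\overline B)$ \cite[Theorem 6.13]{GT}. Optional stopping at the exit time of $B$ shows that $\tilde u=u_f$.
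\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:Y}}]
Fix an integer $n\ge1$ and $\mathfrak b<\mathfrak a''<\mathfrak a'<\mathfrak a$. By \eqref{eq:coercive} and the inequalities of Young and Jensen, the drift of $|Y_t|^{2n}$ is at most
\[
n|Y_t|^{2n-2}\big(-\mathfrak a'|Y_t|^2+\mathfrak b\,\mathcal E_t[Y](|\cdot|^2)+C\big)\le-\mathfrak a''|Y_t|^{2n}+\mathfrak b\,\mathcal E_t[Y](|\cdot|^{2n})+C'.
\]
Localization and Gr\"onwall's inequality show that $M(t):=\sup_{r\le t}\E|Y_r|^{2n}$ is finite. Variation of constants then gives $M(t)\le|z|^{2n}+(\mathfrak bM(t)+C')/\mathfrak a''$, so $M$ is bounded.

It\^o's formula for $|Y|^2$, \eqref{eq:coercive} and the Burkholder--Davis--Gundy inequality now bound every moment of $\sup_{[m,m+1]}|Y|$, uniformly in $m\in\mathbb N$. The almost sure estimate follows from Borel--Cantelli.
\end{proof}

\end{document}
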